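# Weight Decay Can Create the Cone Effect: Sharp Limits for ReLU Features with a Fixed Random ETF Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The cone effect is the tendency of features from different classes to have high cosine similarity. Hasegawa & Sato (2024) bounded this similarity when the classifier is an equiangular tight frame (ETF) and an alignment parameter $\delta$ exceeds $1/\sqrt2$. They recommended training with a fixed ETF, weight decay, and feature regularization.

We determine how far their guarantee can be improved when the features are nonnegative, the ETF is randomly oriented, and the number of classes $C$ grows. In this setting, $\delta$ cannot exceed $1/\sqrt2+o(1)$. For each smaller $\delta$, we find the exact limiting range of the mean inter-class cosine similarity.

We then analyze the global minimizers of a ReLU layer of width $d$ with unconstrained inputs. Feature regularization alone gives similarity $1/\pi$ in the limit. For $d\gg C$, bounded imbalance, and suitably scaled penalties, adding weight decay raises the similarity by an explicit law, most for tail classes. For balanced classes and $d\gg C^3$, sufficiently small weight decay alone drives it to $1$. In these settings, rotating the same ETF onto the coordinate axes makes it exactly $0$.

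## 1 Introduction

In long-tailed recognition, a few classes supply most of the training samples, while all classes count equally at test time. Weight balancing (Alshammari et al., 2022) performs well on this problem, largely through weight decay (WD).

Hasegawa & Sato (2024) explained part of its success through the cone effect (Liang et al., 2022). Their Theorem 1 considers a simplex ETF classifier and two features $h_i,h_j$ from different classes. If both have norm at most $L$ and cross entropy (CE) gradient of norm at most $\epsilon<1/C$, then

$$\cos(h_i,h_j)\le 2\delta\sqrt{1-\delta^2},\qquad \delta=\frac{C-1}{CL}\log\frac{(C-1)(1-\epsilon)}{\epsilon},\tag{1}$$

provided that $\delta\in(1/\sqrt2,1]$. To meet these conditions, they fix the classifier to an ETF and shrink the features with WD and feature regularization (FR).

It is natural to try to strengthen (1) into a statement that this training removes the cone effect. Two common design choices stand in the way. Features usually come from a ReLU, so they are nonnegative. The ETF classifier of Yang et al. (2022) is drawn at random, so about half of its entries are negative.

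**Contribution.** We prove the following for a uniformly random ETF as $C\to\infty$.

- **For arbitrary nonnegative features in dimension $d\ge C$ (Theorem 1):**
  - $\delta\le1/\sqrt2+o(1)$, so the bound in (1) is $1-o(1)$ wherever it applies.
  - For each fixed $\delta<1/\sqrt2$, we give sharp lower and upper bounds on the mean inter-class cosine similarity.
- **For global minimizers of a ReLU layer with unconstrained inputs:**
  - FR alone gives similarity $1/\pi+o(1)$, whatever its strength (Theorem 2).
  - With WD and FR, the features are close to shifted and rectified classifier vectors, provided that $d\gg C$, WD is below an explicit threshold, and the shifts are bounded or grow slowly. The shift, and with it the similarity, grows with WD and is largest for tail classes (Theorem 3).
  - With balanced classes, $d\gg C^3$, and WD of strength $0<\lambda\le1/(4\sqrt C)$ alone, the mean similarity tends to $1$ (Theorem 4).

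Thus no mean similarity bounded away from $1$ can follow from WD, CE, an ETF classifier, and exact optimization alone. The analysis also gives a remedy in this model: an axis-aligned ETF yields orthogonal features (Proposition 1).

## 2 Related Work

Papyan et al. (2020) observed neural collapse, in which the classifier and the centered class means approach a common ETF. Zhu et al. (2021) and Yang et al. (2022) fixed the classifier to an ETF in advance. Yang et al. proved that norm-constrained features of unrestricted sign then align exactly with the classifier, for all class sizes. Hasegawa & Sato (2025) build on this alignment to analyze logit adjustment. Gao et al. (2023) and Markou et al. (2024) improve training by optimizing the orientation of the ETF. We quantify what a random orientation does to ReLU features.

For nonnegative features and a *learned* classifier, Dang et al. (2024) proved that the optimal class means are orthogonal under any imbalance. Pan & Cao (2023) bounded the cosine similarities of *centered* features under batch normalization (BN) and WD. Like (1), our results concern uncentered features.

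Our model is the ReLU extension of the unconstrained features model of Tirer & Bruna (2022), with CE and a frozen classifier. Their theorem uses the squared loss and a learned classifier, and it assumes that the ReLU preserves a nuclear norm at the optimum. Súkeník et al. (2023) solved the deep model for two classes, and Súkeník et al. (2024) showed that low-rank solutions can beat collapse with many classes. Our lower bounds cover solutions of every rank and make no assumption about the optimum.

The constant $1/\pi$ is the normalized arc-cosine kernel at orthogonal inputs (Cho & Saul, 2009), familiar from untrained networks. Here it appears at the optimum of training. Our proofs adapt the contraction argument of Ledoux & Talagrand (1991) and Meir & Zhang (2003). They also use the coupling functional of Fernique (1976).

## 3 Preliminaries

There are $N$ samples with labels $y_i\in\{1,\dots,C\}$ and features $h_i\in\mathbb R^d$, where $d\ge C$. Class $k$ has proportion $p_k>0$, and the imbalance factor is $\rho=\max_kp_k/\min_kp_k$. We write $x_\pm=\max(\pm x,0)$ entrywise and $\mathbf e=\mathbf 1_d/\sqrt d$. The letter $K$ denotes absolute constants that may change between lines. "With high probability" means with probability tending to $1$ as $C\to\infty$.

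**ETF Classifier.** The classifier is fixed to

$$W=[w_1,\dots,w_C]=\sqrt{\tfrac{C}{C-1}}\,UP,\qquad P=I-\tfrac1C\mathbf 1\mathbf 1^\top,$$

where $U\in\mathbb R^{d\times C}$ has orthonormal columns. We call the ETF *random* if $U$ is Haar distributed. The CE of a feature $h$ with label $k$ is $\ell_k(h)=\log\sum_j\exp\langle w_j-w_k,h\rangle$.

**Cone Effect.** Choose two distinct classes uniformly, and then one sample uniformly from each. We denote the expected cosine similarity of their features by $\mathrm{Cone}$. A zero feature has similarity $0$ with every vector.

**Regularization Methods.** From Sec. 4.2 on, the features are $h_i=(Vx_i)_+$. Both $V\in\mathbb R^{d\times d'}$ and $x_i\in\mathbb R^{d'}$ are free, and $d'\ge C$. The objective is

$$F=\frac1N\sum_i\Big[\ell_{y_i}(h_i)+\frac\zeta2\|h_i\|^2\Big]+\frac\lambda2\Big(\|V\|_F^2+\frac1N\sum_i\|x_i\|^2\Big).$$

Here $\zeta\ge0$ is the strength of FR and $\lambda\ge0$ is the strength of WD. As usual in this model, the penalty on $x_i$ stands for WD on the earlier layers.

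**Shifted ReLU.** Let $z$ be standard normal with distribution function $\Phi$. Define

$$a(s)=\mathbb E(z+s)_+,\qquad v(s)=\mathbb E(z+s)_+^2,\qquad \sigma(s)=\sqrt{v(s)-a(s)^2},$$

$$\alpha(s)=\Phi(s)/\sqrt{v(s)},\qquad m(s)=a(s)/\sqrt{v(s)}.$$

For a random ETF, the vector $(w_k+s\mathbf e)_+$ has limiting cosine similarity $\alpha(s)$ with $w_k$ and $m(s)$ with $\mathbf e$. The function $m$ increases from $0$ to $1$. The function $\alpha$ increases from $0$ to $\alpha(0)=1/\sqrt2$ and then decreases to $0$ (Appendix A.1).

## 4 Role of the ETF Classifier in the Cone Effect

Sec. 4.1 identifies what any nonnegative features can achieve. Sec. 4.2 identifies what FR selects. All proofs are in the appendix.

### 4.1 A random ETF caps the alignment and forces a cone

Call a family of nonnegative features *$\delta$-admissible* if there are $\epsilon\in(0,1/C)$ and $L>0$ such that

$$\|\nabla\ell_{y_i}(h_i)\|\le\epsilon\ \text{ and }\ \|h_i\|\le L\ \text{ for all }i,\qquad \frac{C-1}{CL}\log\frac{(C-1)(1-\epsilon)}{\epsilon}\ge\delta.$$

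**Theorem 1.** *Let the ETF be random and let $C\to\infty$, with any $d\ge C$ and any class sizes. Fix $\delta>0$.*

*(a) If $\delta>1/\sqrt2$, then with high probability no $\delta$-admissible family exists.*

*(b) If $\delta<1/\sqrt2$, let $s_-<0<s_+$ solve $\alpha(s)=\delta$. The infimum and supremum of $\mathrm{Cone}$ over $\delta$-admissible families converge in probability to $m(s_-)^2$ and $m(s_+)^2$, respectively.*

The range in which (1) is informative therefore begins exactly where the feasible range ends. Part (b) is the best possible replacement for the mean similarity. Its two bounds meet at $1/\pi$ as $\delta\uparrow1/\sqrt2$ (Table 1).

*Table 1: Points on the boundary of the feasible region, rounded to three digits.*

| Shift $s$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| Alignment $\alpha(s)$ | 0.578 | 0.707 | 0.606 | 0.437 | 0.316 |
| Similarity $m(s)^2$ | 0.092 | 0.318 | 0.610 | 0.808 | 0.900 |

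### 4.2 FR alone leaves a cosine similarity of $1/\pi$

**Theorem 2.** *Let the ETF be random, $d\ge C$, and $\lambda=0$. As $C\to\infty$, with high probability every global minimizer of $F$ satisfies*

$$\cos(h_i,h_j)=1/\pi+o(1)\qquad\text{whenever }y_i\ne y_j.$$

*The error is uniform over the pairs, the class sizes, and $\zeta>0$.*

The theorem also covers an idealized BN layer before the ReLU, with free inputs and exact training-set statistics. The squared norms of its scaling and shifting parameters add up to the mean squared norm of the pre-activations (cf. Pan & Cao, 2023). This is at least $\frac1N\sum_i\|h_i\|^2$, and equality is attainable. WD on those parameters is therefore equivalent to FR.

## 5 Role of WD in the Cone Effect

WD on two consecutive factors penalizes a nuclear norm. In that norm, $C$ orthonormal features cost $C$, while a common shift $s\mathbf e$ costs at most $s\sqrt C$. The shift is cheap, and it lets the features use the negative entries of the classifier. We show that no other use of the ReLU does appreciably better.

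### 5.1 WD narrows the cone, most for tail classes

Put $\lambda_k=\lambda/\sqrt{p_k}$, and define $r_k,s_k>0$ by

$$r_k=\frac{\lambda_k\,a(-s_k)}{\zeta\,s_k\sigma(s_k)},\qquad \frac{\lambda_k\,a(s_k)}{s_k\sigma(s_k)}=\frac{C-1}{C-1+\exp(r_k\Phi(s_k))}.\tag{2}$$

**Theorem 3.** *Suppose that $\zeta>0$ and $0<\lambda_k<1-1/C$ for all $k$.*

*(a) System (2) has a unique solution. The shift $s_k$ is strictly increasing in $\lambda$ and strictly decreasing in $\zeta$ and $p_k$.*

*(b) Let the ETF be random, and put*

$$S=\max_ks_k,\qquad R^2=\sum_kp_kr_k^2,\qquad \varepsilon=e^{S^2}\big(\sqrt{C/d}+C^{-1/2}\big).$$

*There is an absolute constant $K$ such that, if $\varepsilon\le1/K$, then with probability at least $1-K/C$ all parameter values satisfy*

$$\frac1N\sum_i\big\|h_i-r_{y_i}(w_{y_i}+s_{y_i}\mathbf e)_+\big\|^2\le K\varepsilon R^2+\frac8\zeta(F-\min F).$$

The theorem applies to approximate minimizers as well as exact ones. For long-tailed data it gives the following law.

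**Corollary 1.** *Fix $\rho\ge1$, $\eta\in(0,\rho^{-1/2})$, and $\zeta_0>0$. Let the ETF be random, the imbalance factor be at most $\rho$, $\lambda=\eta/\sqrt C$, and $\zeta=\zeta_0/\log C$. If $C\to\infty$ and $d/C\to\infty$, then with high probability every global minimizer satisfies*

$$\mathrm{Cone}=\Big(\frac1C\sum_km(s_k)\Big)^2+o(1).$$

*For every $c<1$, this exceeds $c$ for large $C$ if $\zeta_0$ is small enough.*

All shifts are positive, so the predicted similarity exceeds $1/\pi$. With balanced classes, the limiting features lie on the *upper* boundary in Theorem 1. In that case training selects the narrowest cone compatible with the alignment it achieves.

### 5.2 WD alone sends almost all features to one direction

Without FR, the bound in Theorem 3 degenerates. The geometry is then decided by a term of relative size $\sqrt{(\log C)/C}$ in the objective, which requires a finer argument.

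**Theorem 4.** *Let the ETF be random, the classes be balanced, $\zeta=0$, and $\eta=\lambda\sqrt C\in(0,1/4]$, where $\eta$ may depend on $C$. Put $\beta^*=\log\big((C-1)(1/\eta-1)\big)$. If $C\to\infty$ and $d/C^3\to\infty$, then in probability, uniformly over the global minimizers,*

$$\frac1N\sum_i\Big\|\frac{h_i}{\beta^*\sqrt{\log C}}-\mathbf e\Big\|\to0,\qquad\text{and hence}\qquad\mathrm{Cone}\to1.$$

*With high probability, their mean CE is at most $2\eta\beta^*$.*

The CE tends to zero when $\eta\log C\to0$, so the cone is not caused by underfitting. The model has no bias parameter, so the common shift is produced by the weights.

### 5.3 Is a random orientation necessary?

The obstruction disappears when the same ETF is aligned with the coordinate axes.

**Proposition 1.** *Let $U$ consist of the first $C$ columns of $I_d$. Suppose that $(\lambda,\zeta)\ne(0,0)$ and $\lambda_k<1-1/C$ for all $k$. At every global minimizer of $F$, each $h_i$ is a positive multiple of the $y_i$-th coordinate vector. In particular, $\mathrm{Cone}=0$.*

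This is the orthogonal geometry that Dang et al. (2024) found for a learned classifier. In the setting of Theorem 4, the orientation alone moves the similarity from $0$ to $1-o(1)$.

## 6 Conclusion

For nonnegative features, a random ETF, and many classes, the guarantee (1) is asymptotically vacuous. Theorem 1 gives its sharp replacement for the mean similarity. In the model and regimes we analyzed, FR lowers the similarity only to $1/\pi$, while WD raises it toward $1$.

Theorems 2–4 concern optimal or nearly optimal training features in an unconstrained features model. They do not address optimization dynamics, Fisher's discriminant ratio, or test accuracy. They do not conflict with the low similarities that Hasegawa & Sato (2024) measured for learned classifiers. Theorem 4 for imbalanced classes and the analysis of WD at width proportional to $C$ remain open.

## A Appendix

### A.1 Notation and tools

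For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the operator, Frobenius, and nuclear norms. For random variables, $\|\cdot\|_2$ is the $L^2$ norm.

**Cited results.** Besides Bernstein's inequality and Kantorovich duality, we use the following.

- **(G1)** An $L$-Lipschitz function of independent $N(0,1/d)$ variables deviates from its mean by $t$ in a given direction with probability at most $e^{-dt^2/(2L^2)}$.
- **(G2)** For $n\le d$, the singular values of a $d\times n$ matrix of such variables lie within $(\sqrt n+t)/\sqrt d$ of $1$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- **(G3)** Let $\Xi\in\mathbb R^{d\times C}$ with $d\ge C$. If the entries of $\sqrt d\,\Xi$ are independent and centered, with variance $1$ and subgaussian norm bounded by an absolute constant, then $\mathbb E\|\Xi\|\le1+K\sqrt{C/d}$ (Vershynin, 2018, Theorem 4.6.1).
- **(G4)** If two Gaussian vectors have equal means and $\mathrm{Var}(X_i-X_j)\le\mathrm{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$ (Sudakov–Fernique; see Chatterjee, 2005). Monotone convergence extends this to continuous processes on subsets of $\mathbb R^n$.

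**Scalar functions.** Direct calculation gives $\mathbb E[z(z+s)_+]=\Phi(s)$, $a'=\Phi$, $v'=2a$, and

$$a(s)=s+a(-s),\qquad v(s)=\Phi(s)+sa(s)=1+s^2-v(-s).\tag{3}$$

Since $(\sigma^2)'=2a(1-\Phi)$, the function $\sigma$ increases on $[0,\infty)$ from $\sigma(0)>1/2$ to $1$. Cauchy–Schwarz gives $m'=(\Phi v-a^2)/v^{3/2}>0$. By (3), $\sqrt v=\alpha+sm$. Also $(\sqrt v)'=m$, so $\alpha'=-sm'$.

As $s\to\infty$, (3) gives $m\to1$ and $\alpha\to0$. As $s\to-\infty$, both vanish, because $m^2\le\Phi(s)$ and $\alpha^2\le\mathbb E[z^21_{z>-s}]$. Finally, for $s\ge0$,

$$a(-s)\ge\mathbb P(z\ge s+1)\ge e^{-(s+2)^2/2}/\sqrt{2\pi}.\tag{4}$$

**The loss.** Put $\psi(\beta)=\log(1+(C-1)e^{-\beta})$, which is convex and decreasing. The *margin* of $h$ for class $k$ is $\min_{j\ne k}\langle w_k-w_j,h\rangle$. Jensen's inequality and $\sum_jw_j=0$ give

$$\psi\big(\tfrac C{C-1}\langle w_k,h\rangle\big)\le\ell_k(h)\le\psi(\text{margin of }h).\tag{5}$$

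**The random ETF.** We realize $U=G(G^\top G)^{-1/2}$, where $G=[G_1,\dots,G_C]$ has independent $N(0,1/d)$ entries. By (G2), with probability at least $1-2e^{-C/2}$,

$$\|U-G\|\le2\sqrt{C/d}.\tag{6}$$

The columns of $U$ always satisfy $\|w_k-U_k\|\le K/\sqrt C$.

**Lemma 1.** *Fix real numbers $s_1,\dots,s_C$, and let $z_1,\dots,z_C$ be independent standard normals. With probability at least $1-K/C$, the Gram matrix of*

$$\{\mathbf e,\ G_k,\ (G_k+s_k\mathbf e)_+-a(s_k)\mathbf e\}_{k\le C}$$

*is entrywise within $K\sqrt{(\log C)/d}$ of the $L^2$ Gram matrix of $\{1,\ z_k,\ (z_k+s_k)_+-a(s_k)\}_{k\le C}$. The same holds with $w_k$ in place of $G_k$, with an additional error $K/\sqrt C$.*

*Proof.* Each entry is an average of $d$ independent products of variables with bounded subgaussian norms. Bernstein's inequality and a union bound prove the first claim.

With $U_k$ in place of $G_k$, each entry involves at most two columns of $U$. Two columns have the law of the polar factor of a $d\times2$ Gaussian matrix. By (G2), that factor is within $K\sqrt{(\log C)/d}$ of the matrix with probability at least $1-C^{-3}$. The second claim follows from a union bound, since the ReLU is $1$-Lipschitz and $\|w_k-U_k\|\le K/\sqrt C$. ∎

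Let $D=\mathrm{diag}(p_k)$. For $Z=[Z_1,\dots,Z_C]\in\mathbb R^{d\times C}$, define

$$\bar F(Z)=\sum_kp_k\Big[\ell_k\big((Z_k)_+\big)+\frac\zeta2\|(Z_k)_+\|^2\Big]+\lambda\|ZD^{1/2}\|_*.$$

**Lemma 2.** *Suppose that $(\lambda,\zeta)\neq(0,0)$. Select one sample uniformly from each class, and let $Z$ have the corresponding columns $Vx_i$. Then $F\ge\mathbb E\bar F(Z)$ and $\min F=\min\bar F$. Hence, at a global minimizer of $F$, every selection minimizes $\bar F$.*

*Proof.* Let $X$ contain the selected inputs. The inequality follows from $\|VXD^{1/2}\|_*\le\frac12(\|V\|_F^2+\|XD^{1/2}\|_F^2)$. For any $Z$, equality is attained by splitting the singular values of $ZD^{1/2}$ evenly between the two factors and giving all samples of a class the same input. The minimum exists by coercivity, after restricting to $Z\ge0$ if $\lambda=0$. ∎

### A.2 Proof

#### A.2.1 Proof of Theorem 1

We first repeat the step behind (1). We have $\langle\nabla\ell_k(h),w_k\rangle=-\frac C{C-1}(1-e^{-\ell_k(h)})$. A gradient of norm at most $\epsilon$ thus gives $\ell_k(h)\le-\log(1-\epsilon)$. By (5), admissible features are nonzero, and $\hat h_i=h_i/\|h_i\|$ satisfies $\langle w_{y_i},\hat h_i\rangle\ge\delta$.

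Since $\hat h_i\ge0$, Lemma 1 gives, for each fixed $s$ and uniformly in $i$,

$$\delta+s\langle\mathbf e,\hat h_i\rangle\le\|(w_{y_i}+s\mathbf e)_+\|=\alpha(s)+sm(s)+o(1).\tag{7}$$

Taking $s=0$ proves (a).

*Lower bound.* Let $\mu$ be the average over classes of the class means of $\hat h_i$. Then $\mathrm{Cone}=\|\mu\|^2+O(1/C)$. Taking $s=s_-<0$ in (7) gives $\langle\mathbf e,\hat h_i\rangle\ge m(s_-)-o(1)$. Hence $\|\mu\|\ge m(s_-)-o(1)$.

*Upper bound.* Let $\omega_j$ be the $2$-Wasserstein distance between $N(0,1)$ and the empirical law of the entries of row $j$ of $\sqrt d\,U$. This row is distributed as $\sqrt d\,(z_1,\dots,z_C)/\|(z_1,\dots,z_d)\|$. Therefore $\mathbb E\omega_j^2\to0$, and $\frac1d\sum_j\omega_j^2\to0$ in probability.

Put $s=s_+$ and $u=\mu/\|\mu\|\ge0$. Cauchy–Schwarz and Minkowski's inequality give

$$\delta+s\|\mu\|\le\Big(\frac1C\sum_k\|(w_k+su)_+\|^2\Big)^{1/2}\le\Big(\frac1d\sum_jv(s\sqrt d\,u_j)\Big)^{1/2}+\Big(\frac1d\sum_j\omega_j^2\Big)^{1/2}+\frac K{\sqrt C}.$$

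The function $t\mapsto v(\sqrt t)$ is concave, because its derivative $a(\sqrt t)/\sqrt t$ decreases by (3). The right side is thus at most $\sqrt{v(s)}+o(1)=\delta+sm(s)+o(1)$. Hence $\|\mu\|\le m(s_+)+o(1)$.

*Sharpness.* Fix $s\in(s_-,s_+)$, so that $\alpha(s)>\delta$. Take $\epsilon=1/(2C)$, and choose $L$ to give equality in the last admissibility condition. Then $L\delta=(2+o(1))\log C$.

Let $h_i$ be $(w_{y_i}+s\mathbf e)_+$ rescaled to norm $L$. By Lemma 1, all margins are at least $L(\alpha(s)-o(1))\ge(2+c)\log C$ for some $c>0$. The gradient norms are therefore at most $2(1-e^{-\ell_{y_i}(h_i)})\le2C^{-1-c}\le\epsilon$. This family is admissible and has $\mathrm{Cone}=m(s)^2+o(1)$. Letting $s$ approach $s_\pm$ completes the proof. ∎

#### A.2.2 Proof of Theorem 2

By Lemma 2, each feature $h$ of class $k$ minimizes $\ell_k(h)+\frac\zeta2\|h\|^2$ over $h\ge0$. Put $\hat w_k=(w_k)_+/\|(w_k)_+\|$. By Lemma 1, both $\|(w_k)_+\|$ and the margin of $\hat w_k$ equal $1/\sqrt2+o(1)$. A small multiple of $\hat w_k$ improves on zero, so $h\ne0$.

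Optimality gives $\ell_k(h)\le\ell_k(\|h\|\hat w_k)$. By (5),

$$\langle(w_k)_+,h\rangle\ge\langle w_k,h\rangle\ge(1/\sqrt2-o(1))\|h\|.$$

Thus $\cos(h,\hat w_k)=1-o(1)$. Lemma 1 also gives $\langle\hat w_j,\hat w_k\rangle=a(0)^2/v(0)+o(1)=1/\pi+o(1)$ for all $j\ne k$. No error term depends on $\zeta$ or on the class sizes. ∎

#### A.2.3 Proof of Theorem 3

We need a contraction inequality for variables that are not symmetric.

**Lemma 3.** *Let $\xi\in\mathbb R^n$ have independent, integrable, centered coordinates. For every nonempty $\mathcal S\subset\mathbb R^n$ and continuous $\varphi:\mathcal S\to\mathbb R$,*

$$\mathbb E\sup_{x\in\mathcal S}[\langle\xi,x_+\rangle+\varphi(x)]\le\mathbb E\sup_{x\in\mathcal S}[\langle\xi,x\rangle+\varphi(x)].$$

*Proof.* By monotone convergence, we may take $\mathcal S$ finite. We remove one ReLU at a time, conditioning on the other coordinates of $\xi$ and absorbing their terms into $\varphi$.

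Let $x(t)$ maximize $t(x_1)_++\varphi(x)$, with ties broken by a fixed ordering. For $t<t'$, adding the two optimality inequalities gives $(x_1(t))_+\le(x_1(t'))_+$. If equality holds, both points are optimal at both parameters, so they coincide. Otherwise $x_1(t')>0$. It follows that $\min(x_1(t),0)$ is nondecreasing in $t$.

Since $\xi_1$ is centered, $\mathbb E[\xi_1\min(x_1(\xi_1),0)]\ge0$. Evaluating $\xi_1x_1+\varphi(x)$ at $x(\xi_1)$ proves the step. ∎

*Proof of (a).* Substitute the first equation of (2) into the second, and regard both sides as functions of $s>0$. The left side strictly decreases from $\infty$ to $\lambda_k$. The exponent

$$\frac{\lambda_k}\zeta\cdot\frac{\Phi(s)}s\cdot\frac{a(-s)}{\sigma(s)}$$

strictly decreases from $\infty$ to $0$. The right side therefore increases from $0$ to $1-1/C$, and there is exactly one crossing. Increasing $\lambda_k$ raises the left side and lowers the right side. Increasing $\zeta$ raises the right side. This gives the stated monotonicity. ∎

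*Proof of (b).* Write $a_k,v_k,\sigma_k$ for the values at $s_k$. Put $\beta_k=r_k\Phi(s_k)$ and $q_k=-\psi'(\beta_k)$, which is the common value in the second equation of (2). By (2) and (3),

$$q_k=\zeta r_k+\frac{\lambda_k}{\sigma_k},\qquad q_ks_k=\frac{\lambda_ka_k}{\sigma_k},\qquad q_k\beta_k=\zeta r_k^2v_k+\lambda_kr_k\sigma_k.\tag{8}$$

Let $\varepsilon_1=\sqrt{C/d}+C^{-1/2}$ and $\Gamma=a(S)/a(-S)\ge1$. By (2), (4), and (8),

$$\lambda_k\le q_k\le\Gamma\zeta r_k,\qquad \varepsilon_1\Gamma(1+S)^3\le K\varepsilon.\tag{9}$$

Define

$$h_k^*=r_k(G_k+s_k\mathbf e)_+,\qquad \xi_k=\frac{(G_k+s_k\mathbf e)_+-a_k\mathbf e}{\sigma_k},$$

$$F^*=\sum_kp_k\Big[\psi(\beta_k)+\frac\zeta2r_k^2v_k+\lambda_kr_k\sigma_k\Big].$$

The matrix $\Xi=[\xi_1,\dots,\xi_C]$ satisfies the assumptions of (G3). By Lemma 3,

$$\mathbb E\sup_{\|Y\|_*\le1}\langle\Xi,Y_+\rangle\le\mathbb E\|\Xi\|\le1+K\sqrt{C/d}.$$

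The supremum is a $2$-Lipschitz function of $G$. By (G1), with probability at least $1-e^{-C/8}$,

$$\langle\Xi,Y_+\rangle\le(1+K\varepsilon_1)\|Y\|_*\qquad\text{for all }Y.\tag{10}$$

We work on the event where (6), (10), and Lemma 1 hold.

*Upper bound on the minimum.* The margin of $h_k^*$ is at least $r_k(\Phi(s_k)-K\varepsilon_1(1+S))$. Since $\Phi(s_k)\ge1/2$, scaling $H^*=[h_1^*,\dots,h_C^*]$ by $1+K\varepsilon_1(1+S)$ makes the margins at least $\beta_k$.

We also have $\big|\|h_k^*\|^2-r_k^2v_k\big|\le K\varepsilon_1(1+S)r_k^2$ and $\|\xi_k\|\le1+K\varepsilon_1$. In the decomposition $h_k^*=r_k\sigma_k\xi_k+r_ka_k\mathbf e$, the second terms form a matrix of rank one. Hence

$$\lambda\|H^*D^{1/2}\|_*\le(1+K\varepsilon_1)\sum_kp_k\lambda_kr_k\sigma_k+\lambda(1+S)R.$$

By (9), $C\lambda^2=\sum_kp_k\lambda_k^2\le\Gamma^2\zeta^2R^2$. The last term above is thus at most $K\varepsilon\zeta R^2$. Using (5) for the loss and (9) for the remaining errors, we obtain

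$$\min\bar F\le F^*+K\varepsilon\zeta R^2.\tag{11}$$

*Lower bound at every point.* Fix $Z$ and put $h_k=(Z_k)_+$. By (5), (6), and the convexity of $\psi$,

$$\ell_k(h_k)\ge\psi(\beta_k)+q_k\beta_k-q_k\langle G_k,h_k\rangle-K\varepsilon_1q_k\|h_k\|.$$

Applying (10) to $Y=ZD^{1/2}$ gives

$$\lambda\|ZD^{1/2}\|_*\ge\sum_kp_k\lambda_k\big(\langle\xi_k,h_k\rangle-K\varepsilon_1\|h_k\|\big).$$

By (8), we have entrywise

$$\zeta h_k^*+\lambda_k\xi_k=q_k\big[(G_k+s_k\mathbf e)_+-s_k\mathbf e\big]\ge q_kG_k.$$

Take the inner product with $h_k\ge0$, combine the three inequalities, and complete the square. This yields

$$\bar F(Z)\ge\sum_kp_k\Big[\psi(\beta_k)+q_k\beta_k-\frac\zeta2\|h_k^*\|^2+\frac\zeta2\|h_k-h_k^*\|^2-K\varepsilon_1\Gamma\zeta r_k\|h_k\|\Big].$$

Use $\|h_k\|\le\|h_k-h_k^*\|+K(1+S)r_k$, and absorb the term linear in $\|h_k-h_k^*\|$ into half of the quadratic term. By (8) and (9),

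$$\bar F(Z)\ge F^*+\frac\zeta4\sum_kp_k\|h_k-h_k^*\|^2-K\varepsilon\zeta R^2.$$

Averaging over the selections in Lemma 2 and using (11), we get

$$\frac1N\sum_i\|h_i-h_{y_i}^*\|^2\le K\varepsilon R^2+\frac4\zeta(F-\min F).$$

Finally, $\|h_k^*-r_k(w_k+s_k\mathbf e)_+\|\le K\varepsilon_1r_k$, and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives the claim. ∎

*Proof of Corollary 1.* Here $\lambda_k\in[\eta/\sqrt\rho,\eta\sqrt\rho]\subset(0,1)$. Since $q_k<1$, we have $s_k>\lambda_ka(0)$. Consider the second equation of (2) at a sufficiently large fixed $s$. Its left side is bounded away from $1$, while the exponent is at most $\frac12\log C$, so its right side tends to $1$. Hence all $s_k$ lie in a fixed compact subset of $(0,\infty)$, and $\varepsilon\to0$.

The weights $p_kr_k^2=\big(\lambda a(-s_k)/(\zeta s_k\sigma_k)\big)^2$ are then within constant factors of each other. By Theorem 3, the mean of $\|h_i/r_{y_i}-(w_{y_i}+s_{y_i}\mathbf e)_+\|^2$, with classes weighted equally, tends to $0$. The vectors $(w_k+s_k\mathbf e)_+$ have norms bounded below and pairwise similarities $m(s_j)m(s_k)+o(1)$ by Lemma 1. This proves the formula.

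For any fixed $s$, a small enough $\zeta_0$ makes the exponent at least $2\log C$. The right side then tends to $0$, so $s_k>s$ for all $k$. The last claim follows because $m(s)\to1$. ∎

#### A.2.4 Proof of Theorem 4

We first study the pre-activations of a single random neuron and then transfer the result to width $d$. Put $\Lambda=\sqrt{\log C}$ and $T=\Lambda\sqrt C$.

For a finitely supported random vector $f$, let $\mathrm{MC}(f)$ be the maximum of $\mathbb E\langle g,f\rangle$ over its couplings with a standard Gaussian vector $g$ of the same dimension. For any map $\Psi$, Kantorovich duality gives

$$\mathrm{MC}(\Psi(f))=\inf_\varphi\Big\{\mathbb E\max_{x\in\operatorname{supp}f}[\langle g,\Psi(x)\rangle-\varphi(x)]+\mathbb E\varphi(f)\Big\}.$$

By (G4), it follows that

$$\|\Psi_1(x)-\Psi_1(y)\|\le\|\Psi_2(x)-\Psi_2(y)\|\ \ \forall x,y\quad\Longrightarrow\quad\mathrm{MC}(\Psi_1(f))\le\mathrm{MC}(\Psi_2(f)).\tag{12}$$

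For $f\in\mathbb R^C$, put $A=(\mathbb Eff^\top)^{1/2}$ and $\nu_k=\|f_k\|_2$. Then $\nu_k^2=(A^2)_{kk}\le\|A\|A_{kk}$. Also, $f$ lies in the range of $A$, and $\mathbb Ef^\top A^\dagger f=\operatorname{tr}A$, where $A^\dagger$ is the pseudoinverse.

Let $\xi$ have independent, centered, square-integrable coordinates, coupled with $f$ in any way. Apply Lemma 3 on the range of $A$ with $\varphi(x)=-\frac\gamma2x^\top A^\dagger x$, and optimize over $\gamma>0$. This gives

$$\mathbb E\langle\xi,f_+\rangle\le\Big(\operatorname{tr}A\sum_kA_{kk}\mathbb E\xi_k^2\Big)^{1/2}.\tag{13}$$

If $\mathbb EQQ^\top=I$ and $\theta=f-AQ$, then expanding the square gives

$$\mathbb E\theta^\top A^\dagger\theta=2\big(\operatorname{tr}A-\mathbb E\langle Q,f\rangle\big),\qquad \mathbb E\|\theta\|^2\le\|A\|\,\mathbb E\theta^\top A^\dagger\theta.\tag{14}$$

By (13), the deficit $\Delta=\operatorname{tr}A-\mathrm{MC}(f_+)$ is nonnegative. The next lemma shows that a small deficit forces the ReLU to act almost linearly, whatever the rank of $A$.

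**Lemma 4.** *For $t\in(0,1/2)$, let $B_t=\{k:\mathbb P(f_k<-t\nu_k)>t\}$. There is a constant $K_t$, depending only on $t$, such that*

$$\sum_{k\in B_t}A_{kk}\le K_t\Delta.$$

*Moreover, $\|A\|_F\le K\Delta$.*

*Proof.* Define $M$ by $\Phi(-M)=t/4$, and put $\tau=t/M<1$ and $c=t\tau^2/8$. Let

$$\chi_k(x)=c\big[\min(x+t\nu_k,0)-tx/4\big]\quad(k\in B_t),\qquad \chi_k=0\quad(k\notin B_t).$$

These functions are $c$-Lipschitz. Let $\tilde\chi_k(x)=\mathbb E\chi_k(x+\tau\nu_kz)$, and apply $\chi$ and $\tilde\chi$ coordinatewise. For $k\in B_t$,

$$\tilde\chi_k'(x)=c\big[\Phi(-M-x/(\tau\nu_k))-t/4\big],\qquad \mathbb E\tilde\chi_k'(f_k)\ge c(t/2-t/4)=ct/4.$$

This derivative is at most $1$ everywhere and at most $0$ for $x\ge0$. The increments of $x-\tilde\chi_k(x)$ therefore dominate those of $x_+$. By (12), there is a coupling with $\mathbb E\langle g,f-\tilde\chi(f)\rangle\ge\operatorname{tr}A-\Delta$. With $\theta=f-Ag$, (14) gives

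$$\tfrac12\mathbb E\theta^\top A^\dagger\theta+\mathbb E\langle g,\tilde\chi(f)\rangle\le\Delta.\tag{15}$$

Let $\tilde g$ be standard Gaussian and independent of $(g,f)$. The vectors $g'=g+\tau\tilde g$ and $g''=\tilde g/\tau-g$ are independent, and $Ag'+\theta=f+\tau A\tilde g$. The variable $(A\tilde g)_k$ has variance $\nu_k^2$ and covariance $A_{kk}$ with $\tilde g_k$. Gaussian integration by parts in $\tilde g$ yields

$$\mathbb E\langle g'',\chi(Ag'+\theta)\rangle=\sum_kA_{kk}\mathbb E\tilde\chi_k'(f_k)-\mathbb E\langle g,\tilde\chi(f)\rangle.\tag{16}$$

To bound the left side, replace $\theta$ by a supremum over the range of $A$ and apply (G4) conditionally on $g'$:

$$\begin{aligned}\mathbb E\big[\langle g'',\chi(Ag'+\theta)\rangle-\tfrac12\theta^\top A^\dagger\theta\big]&\le\mathbb E\sup_{x\in\operatorname{range}A}\Big[c\sum_{k\in B_t}g_k''x_k-\tfrac12x^\top A^\dagger x\Big]\\&=\frac{c^2(1+\tau^{-2})}2\sum_{k\in B_t}A_{kk}.\end{aligned}$$

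Together with (15) and (16), this gives $(ct/4-c^2/\tau^2)\sum_{B_t}A_{kk}\le\Delta$. The coefficient equals $t^2\tau^2/64$, which proves the first claim.

For the second claim, (12) gives a coupling with $\mathbb E\langle g,f\rangle\ge\operatorname{tr}A-\Delta$. By (14), $\mathbb E\|f-Ag\|^2\le2\|A\|\Delta$.

Let $k\notin B_{0.1}$. Since $\Phi(-1)>0.15$, the events $(Ag)_k\le-\nu_k$ and $f_k\ge-0.1\nu_k$ hold together with probability at least $0.05$. Hence $\mathbb E(f-Ag)_k^2\ge0.04\nu_k^2$. Therefore

$$\|A\|_F^2=\sum_k\nu_k^2\le50\|A\|\Delta+\|A\|\sum_{k\in B_{0.1}}A_{kk}\le K\|A\|_F\Delta.\qquad∎$$

From now on, put $b_0=1-2/\log C$ and $\phi(b)=b-(b_0-b)_+$. The function $\phi$ is concave and $2$-Lipschitz.

**Lemma 5.** *Along a sequence $C\to\infty$, let a finitely supported $f\in\mathbb R^C$ be coupled with a standard Gaussian $g$. Put $b_k=\mathbb E[(Pg)_k(f_k)_+]$. If*

$$\operatorname{tr}A\le3C,\qquad \operatorname{tr}A-\sum_k\phi(b_k)\le T+o(T),$$

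*then $\sum_k\|f_k-\Lambda\|_2=o(C\Lambda)$.*

*Proof.* A bar denotes the average of the coordinates. Note that $\sqrt C\,T=C\Lambda$.

*Step 1: the negative parts are small.* Replace $g$ by $Pg+z\mathbf 1/\sqrt C$, with $z$ independent of $(g,f)$. This vector is standard Gaussian, and now $b_k=\mathbb E[g_k(f_k)_+]$. Thus $\Delta_0=\operatorname{tr}A-\sum_kb_k\ge\Delta\ge0$, and the hypothesis reads

$$\Delta_0+\sum_k(b_0-b_k)_+\le T+o(T).$$

Lemma 4 gives $\|A\|_F=O(T)$. Also, $\sum_{k\in B}b_k\ge|B|-o(C)$ uniformly over sets $B$. In particular, $\operatorname{tr}A\ge C-o(C)$.

For fixed $t$, apply (13) with $\xi_k=g_k1_{k\in B_t}$. This gives $\sum_{B_t}b_k\le(3CK_t\Delta)^{1/2}=o(C)$, so $|B_t|=o(C)$. Outside $B_t$, Cauchy–Schwarz gives $\mathbb E(f_k)_-\le(t+\sqrt t)\nu_k$. Consequently,

$$\sum_k\mathbb E(f_k)_-\le\big(2\sqrt{tC}+\sqrt{|B_t|}\big)\|A\|_F.$$

Since $t$ is arbitrary,

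$$\sum_k\mathbb E(f_k)_-=o(C\Lambda).\tag{17}$$

*Step 2: the mean is large.* For $s>0$, put $\xi_k=(g_k+s)_+-a(s)$, so that $g_k\le\xi_k+a(-s)$. By (13),

$$\sum_kb_k\le\sigma(s)\operatorname{tr}A+a(-s)\sum_k\mathbb E(f_k)_+.$$

By (3), $\sigma(s)^2\le1-2sa(-s)$, so $\sigma(s)\le1-sa(-s)$. It follows that

$$\sum_k\mathbb E(f_k)_+\ge s\operatorname{tr}A-\Delta_0/a(-s).$$

Take $s=(1-t)\Lambda$ for fixed $t\in(0,1)$. By (4), $a(-s)\ge C^{-(1-t)^2/2-o(1)}$, so the last term is $o(C)$. Letting $t\downarrow0$ and using (17), we get

$$\mathbb E\bar f\ge(1-o(1))\Lambda.\tag{18}$$

*Step 3: removing the ReLU after centering.* For $x,y\in\mathbb R^C$, put $u=x_+-y_+$ and $u'=y_--x_-$. Then $x-y=u+u'$ and $\langle u,u'\rangle\ge0$. For every $t>0$,

$$\|Pu\|^2\le\|P(x-y)\|^2+2C\bar u\,\overline{u'}\le\|P(x-y)\|^2+Ct^2\bar u^2+Ct^{-2}\overline{u'}^{\,2}.$$

The value of $\mathrm{MC}$ on a concatenated vector is at most the sum of its values on the blocks. Therefore (12) gives

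$$\sum_kb_k\le\mathrm{MC}(Pf_+)\le\mathrm{MC}(Pf)+t\sqrt C\,\mathrm{MC}(\overline{f_+})+t^{-1}\sqrt C\,\mathrm{MC}(\overline{f_-}).$$

Both $\overline{f_+}$ and $\overline{f_-}$ have $L^2$ norm at most $\|A\|_F/\sqrt C=O(\Lambda)$. Thus $\mathrm{MC}(\overline{f_+})=O(\Lambda)$. For every $M>0$, the inequality $z\le M+(z-M)_+$ gives

$$\mathrm{MC}(\overline{f_-})\le M\,\mathbb E\overline{f_-}+\sqrt{v(-M)}\,O(\Lambda).$$

By (17), this implies $\mathrm{MC}(\overline{f_-})=o(\Lambda)$. Letting $t\downarrow0$ gives $\mathrm{MC}(Pf)\ge\sum_kb_k-o(T)$.

*Step 4: the vector is nearly constant.* Now choose a coupling that attains $\mathrm{MC}(Pf)$, and put $Q=Pg+\mathbf 1/\sqrt C$. Then $\mathbb EQQ^\top=I$. By (14) and Step 3,

$$0\le\operatorname{tr}A-\mathbb E\langle Q,f\rangle\le T-\sqrt C\,\mathbb E\bar f+o(T).$$

With (18), this shows that $\mathbb E\bar f=(1+o(1))\Lambda$ and that the middle expression is $o(T)$. By (14), the Gaussian vector $y=AQ$ satisfies $\mathbb E\|f-y\|^2=o(T^2)$. Hence

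$$\sum_k\|f_k-y_k\|_2=o(C\Lambda).\tag{19}$$

Let $\mu=A\mathbf 1/\sqrt C$ be the mean of $y$. The standard deviation $\omega_k$ of $y_k$ is the norm of column $k$ of $PA$, and $|\mu_k|\le\nu_k$. If $\omega_k>t\nu_k$, then $\mathbb E(y_k)_-\ge\omega_ka(-1/t)$. Therefore

$$\sum_k\omega_k\le t\sum_k\nu_k+\frac{\sum_k\mathbb E(y_k)_-}{a(-1/t)}.$$

By (17), (19), and the arbitrariness of $t$, we get $\sum_k\omega_k=o(C\Lambda)$. Moreover,

$$\sum_k|\mu_k-\bar\mu|\le\sqrt C\,\|P\mu\|=\|PA\mathbf 1\|\le\sum_k\omega_k,$$

and $\bar\mu=(1+o(1))\Lambda$ by (19). Summing

$$\|f_k-\Lambda\|_2\le\|f_k-y_k\|_2+\omega_k+|\mu_k-\bar\mu|+|\bar\mu-\Lambda|$$

over $k$ completes the proof. ∎

*Proof of Theorem 4.* Define

$$J(Z)=\|Z\|_*-\sum_k\phi\big(\langle(GP)_k,(Z_k)_+\rangle\big).$$

*Minimizers have small $J$.* Let $Z^\circ$ have columns $(G_k+\Lambda\mathbf e)_+$. We have $w_k-w_j=\sqrt{C/(C-1)}\,(U_k-U_j)$. By (6) and Lemma 1, with high probability all margins of $Z^\circ$ are at least

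$$\Phi(\Lambda)-K\Lambda\sqrt{C/d}=1-o(T/C).$$

Separating the rank-one mean gives

$$\|Z^\circ\|_*\le\sum_k\|Z_k^\circ-a(\Lambda)\mathbf e\|+a(\Lambda)\sqrt C\le C+T+o(T).$$

Rescaling $Z^\circ$ to have margins at least $\beta^*$, we obtain

$$C\min\bar F\le C\psi(\beta^*)+\eta\beta^*\big(C+T+o(T)\big).\tag{20}$$

Here $\psi(\beta^*)=-\log(1-\eta)\le2\eta$ and $\beta^*\ge\log C$. This proves the bound on the CE. It also shows that $\|Z\|_*\le2C$ whenever $\beta^*Z$ minimizes $\bar F$.

Next, $-\psi'(\beta^*)=\eta$. For $\beta\le b_0\beta^*\le\beta^*-\log3$, we have $-\psi'(\beta)\ge3\eta/(1+2\eta)\ge2\eta$. Convexity therefore gives

$$\psi(\beta^*b)\ge\psi(\beta^*)+\eta\beta^*(1-\phi(b))\qquad\text{for all }b.$$

By (5) and (20), every minimizer $\beta^*Z$ satisfies

$$\|Z\|_*-\sum_k\phi\big(\tfrac C{C-1}\langle w_k,(Z_k)_+\rangle\big)\le T+o(T).$$

By (6) and $d\gg C^3$, we have $\|\frac C{C-1}W-GP\|\le K/C$. Replacing $\frac C{C-1}W$ by $GP$ changes the sum by at most $(K/C)\sqrt C\,\|Z\|_F=O(\sqrt C)$. Hence

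$$J(Z)\le T+o(T).\tag{21}$$

*Matrices far from the constant matrix have large $J$.* Fix $\tau>0$ and consider the deterministic set

$$\mathcal T=\Big\{Z:\ \|Z\|_*\le2C,\ \sum_k\|Z_k-\Lambda\mathbf e\|\ge\tau C\Lambda\Big\}.$$

Partition it into at most $\exp(KC^2\log C)$ nonempty cells, on each of which $Z^\top Z$ varies by at most $C^{-2}$ in Frobenius norm.

Fix a cell. By monotone convergence, there is a measurable choice $Z(G)$ from a finite subset of the cell with $\mathbb EJ(Z(G))\le\mathbb E\inf_{\rm cell}J+1$. Choose a row index uniformly and independently of $G$. Let $g$ and $f$ be the corresponding rows of $\sqrt d\,G$ and $\sqrt d\,Z(G)$.

Then $g$ is standard Gaussian. For every $Z$ in the cell,

$$A^2=\mathbb E\,Z(G)^\top Z(G)\preceq Z^\top Z+C^{-2}I,$$

so $\operatorname{tr}A\le\|Z\|_*+1\le3C$. Jensen's inequality gives

$$\operatorname{tr}A-\sum_k\phi(b_k)\le\mathbb E\inf_{\rm cell}J+2,\qquad \sum_k\|f_k-\Lambda\|_2\ge\tau C\Lambda.$$

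It follows that there is $c>0$ such that $\mathbb E\inf_{\rm cell}J\ge(1+2c)T$ for all cells and all large $C$. Otherwise a subsequence of cells would contradict Lemma 5.

The map $G\mapsto\inf_{\rm cell}J$ is $4C$-Lipschitz. By (G1) and a union bound,

$$\mathbb P\Big(\inf_{\mathcal T}J\le(1+c)T\Big)\le\exp\Big(KC^2\log C-\frac{c^2d\log C}{32C}\Big)\to0.$$

By (21), with high probability no minimizer $\beta^*Z$ has $Z\in\mathcal T$. Since $\|(Z_k)_+-\Lambda\mathbf e\|\le\|Z_k-\Lambda\mathbf e\|$ and $\tau$ is arbitrary, averaging over the selections in Lemma 2 proves the convergence of the features. Normalizing a vector at most doubles its distance from $\mathbf e$, so $\mathrm{Cone}\to1$. ∎

#### A.2.5 Proof of Proposition 1

Let $Z$ minimize $\bar F$, and put $H=Z_+$ and $c=\sqrt{C/(C-1)}$. The loss of class $k$ is

$$\log\Big(1+\sum_{j\le C,\ j\ne k}e^{c(H_{jk}-H_{kk})}\Big).$$

Setting the rows of $Z$ beyond row $C$ to zero leaves the loss unchanged. If these rows contain a positive entry, it strictly reduces both the feature norms and the nuclear norm. These rows of $H$ therefore vanish.

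Now replace $Z$ by the rectangular diagonal matrix with entries $H_{kk}$. Neither penalty increases, since $\|ZD^{1/2}\|_*\ge\sum_k\sqrt{p_k}\,|Z_{kk}|$. The loss strictly decreases unless $H$ is already diagonal. Hence $H$ is diagonal, and $H_{kk}$ minimizes $\psi(ct)+\frac\zeta2t^2+\lambda_kt$ over $t\ge0$.

The derivative of this function at zero is $\lambda_k-c(1-1/C)<0$, so $H_{kk}>0$. Lemma 2 extends the conclusion to every sample. ∎
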